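\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{prop}[tm]{Proposition}
\newtheorem{ko}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wtd}{\widetilde}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\RelGap}{RelGap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Nodal Mass Lumping and the Worst-Case Rotation of Eigenspaces of Matrix Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small nodal mass lumping can make the relative perturbation $\eta_M$ in the $\sin\Theta$ theorems for positive definite matrix pairs. We consider continuous elements of degree $p$ with constant density and no essential boundary conditions. On Cartesian meshes in $\R^d$, the Gauss--Lobatto equivalence constant $(2+1/p)^d$ is optimal among all lumpings with product nodes. Among all conforming nodes the optimum lies between $2+1/p$ and $2+C_d/\sqrt{\log(p+1)}$. Hence the best $\eta_M$ exceeds $1/3$, and tends to $1/3$ as $p\to\infty$ in every fixed dimension. The same holds for the sine of the worst limiting rotation over penalty families. On simplicial meshes the equivalence constant is at least $c_dp^{d-1}$.
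\end{abstract}
\maketitle

\section{Introduction and motivation}

The subject of this paper is the smallest size that the mass term of a relative $\sin\Theta$ estimate can have when the perturbation is a mass lumping. Let $(H,M)$ and $(H,\wtd M)$ be positive definite pairs, and let $\cX$ and $\wtd\cX$ be their eigenspaces on one side of a common spectral gap. Grubi\v{s}i\'c, Truhar and Veseli\'c \cite[Corollary 3.5]{GTV} bound the angle in the $M$-scalar product by
\begin{equation}\label{eq:GTV}
\|\sin\Theta_M(\cX,\wtd\cX)\|_2\le\frac1{\RelGap}\,\frac{\eta_M}{\sqrt{1-2\eta_M}},
\qquad \eta_M=\|M^{-1/2}(M-\wtd M)M^{-1/2}\|_2,
\end{equation}
provided that $\eta_M<1/2$. Here $\RelGap$ is a relative width of the gap. Let $M$ be the mass matrix of continuous elements of degree $p$ on any Cartesian mesh in $\R^d$, with constant density and no essential boundary conditions. We prove that
\begin{equation}\label{eq:intro}
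\frac13<\frac{p+1}{3p+1}\le\inf\eta_M\le\frac13+\frac{C_d}{\sqrt{\log(p+1)}},
\end{equation}
where the infimum runs over all conforming Lagrange bases and all positive diagonal matrices $\wtd M$.

The model problems of \cite{GTV} are parameter dependent families whose relative perturbations tend to zero, and mass lumping and penalty methods are named there as applications. By \eqref{eq:intro}, no family of nodal lumpings of these spaces has $\eta_M\to0$, however the mesh, the degree, the nodes and the weights are varied. A better $\sin\Theta$ theorem would not remove the obstruction. For every such lumping there is a penalty family $H_\kappa=H_b+\kappa H_e$, with $H_e$ of rank one, whose top eigenvector is rotated by more than $\arcsin(1/3)$ for all large $\kappa$, although its spectral gap becomes arbitrarily wide.

The results are most easily stated in terms of the equivalence constant $K$, the ratio of the extreme eigenvalues of $(\wtd M,M)$. This is the quotient $\delta_1/\delta_0$ of \cite[Remark 2.3]{GTV}, and after optimal scaling $\eta_M=(K-1)/(K+1)$. We obtain the following information on its infimum $K_*$ over each class of lumpings.
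\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
mesh & nodes & best constant\\
\hline
interval & conforming & $K_*=2+1/p$\\
Cartesian & conforming products & $K_*=(2+1/p)^d$\\
Cartesian & conforming & $2+1/p\le K_*\le 2+C_d/\sqrt{\log(p+1)}$\\
simplicial & conforming & $K_*\ge c_d\,p^{d-1}$\\
\hline
\end{tabular}
\end{center}
For $d\ge2$, every lumping with product nodes therefore violates the hypothesis $\eta_M<1/2$ of \eqref{eq:GTV}. The nodes constructed here satisfy it in every dimension once $p$ is large. We also show that product nodes fail to be optimal for every $p\ge4$ and $d\ge2$.

That the Gauss--Lobatto rule has the constant $(2+1/p)^d$ is classical, see \cite{CQ}, and \cite{VS,VSB} for recent work on lumping. Its one-dimensional error has rank one, a fact exploited by Teukolsky \cite{Teu}. Eigenvalue bounds for diagonal scalings of given elements go back to Wathen \cite{Wat}. The product Lobatto nodes are known to be optimal for another criterion, since they maximize the Vandermonde determinant \cite{BTW}. Kaufmann and Zahr \cite{KZ} computed nodes which slightly improve their Lebesgue constant and the condition number of the mass matrix itself. On triangles, Helenbrook \cite{Hel} and Xu \cite{Xu} ruled out an exact analogue of the Lobatto rule, whereas Ainsworth and Jiang \cite{AJ} preconditioned the mass matrix uniformly in $p$ by means of non-nodal functions. Later angle estimates for pairs, such as \cite{GTM,MTK}, take the size of the mass perturbation as given. To our knowledge, neither the lower bounds over all nodes and weights nor a limiting constant below $2^d$ was known.

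Our statements on rotation concern the worst matrix $H$, so they limit estimates which, like \eqref{eq:GTV}, hold for all $H$. They are compatible with the convergence of the low eigenfunctions of a fixed differential operator \cite{BO}, which rests on regularity. The new rules are designed for spectral equivalence alone, and we claim no degree of exactness for them. We do not know whether the rate $(\log p)^{-1/2}$ or the exponent $d-1$ is sharp for $d\ge2$.

\section{Notation, definitions and the setting}

Matrices and functions are real. We write $\|f\|$ and $(f,g)$ for the $L^2$ norm and scalar product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The space of polynomials of degree at most $p$ on $[-1,1]$ is $\cP_p$, and the element degree is always $p\ge1$.

\subsection{Nodal lumpings}\label{sec:lump}

A \emph{Cartesian mesh} is a product of $d$ arbitrary partitions of intervals. Its finite element space is $V=V_1\otimes\dots\otimes V_d$, where $V_j$ consists of the continuous piecewise polynomials of degree at most $p$ on the $j$-th partition. On a conforming simplicial mesh, $V$ consists of the continuous piecewise polynomials of total degree at most $p$.

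A finite set $Z$ is a set of \emph{conforming nodes} if it is unisolvent for $V$, and $Z\cap F$ is unisolvent for $V|_F$ whenever $F$ is a closed element or a face of any dimension. This is the usual requirement on Lagrange elements. In particular, every edge carries exactly $p+1$ nodes, its endpoints among them. A \emph{lumping} is a quadratic form
\[
Q(f)=\sum_{z\in Z}w_zf(z)^2,\qquad w_z>0,
\]
with conforming nodes. It has \emph{product nodes} if $Z=Z_1\times\dots\times Z_d$; the weights remain arbitrary. In the Lagrange basis, $\|f\|^2$ has the mass matrix $M$ and $Q$ has a diagonal matrix $\wtd M$. We let $K(Q)$ be the least $K$ such that, after multiplying $Q$ by a constant,
\begin{equation}\label{eq:K}
\|f\|^2\le Q(f)\le K\|f\|^2,\qquad f\in V.
\end{equation}

A lumping on the single element $[-1,1]^d$ will be called a \emph{rule} if the nodes on opposite facets are translates of each other. Copy a rule to each element of a Cartesian mesh, with weights scaled by the volume. The copies have the same nodes on common faces, so their sum is a lumping, and it inherits \eqref{eq:K}.

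Rules can also be stacked. Take a rule on $[-1,1]$ with nodes $-1=x_0<\dots<x_p=1$ and weights $w_i$, and rules $Q^0,\dots,Q^p$ on $[-1,1]^d$ with $Q^0=Q^p$. Then
\begin{equation}\label{eq:stack}
Q(f)=\sum_{i=0}^pw_i\,Q^i\big(f(x_i,\cdot)\big)
\end{equation}
is a rule on $[-1,1]^{d+1}$. Indeed, opposite facets match by construction. Each face has the form $\{\pm1\}\times F$ or $[-1,1]\times F$, and on the latter a polynomial is freely determined by its $p+1$ restrictions to the sets $\{x_i\}\times F$.

\subsection{The equivalence constant and the rotation of eigenspaces}

The first part of the next lemma is the classical Kantorovich inequality \cite{HJ}, read in the large coupling limit.

\begin{lem}\label{lem:rot}
Let $M$ and $\wtd M$ be positive definite of order $n\ge2$. Let $K$ be the ratio of the largest to the smallest eigenvalue of $(\wtd M,M)$, and put $\eta=(K-1)/(K+1)$. Then $\eta$ is the minimum of $\eta_M$ over the positive multiples of $\wtd M$, and the following hold.
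\begin{enumerate}
\item[(a)] Let $H_\kappa=H_b+\kappa H_e$, with $H_b$ positive definite and $H_e$ positive semidefinite of rank $k$, $0<k<n$. Let $\cX_\kappa$ and $\wtd\cX_\kappa$ belong to the $k$ largest eigenvalues of $(H_\kappa,M)$ and $(H_\kappa,\wtd M)$. Then
\[
\lim_{\kappa\to\infty}\|\sin\Theta_M(\cX_\kappa,\wtd\cX_\kappa)\|_2\le\eta,
\]
with equality for some $H_e$ of rank one and every $H_b$.
\item[(b)] For each $\rho\ge2$ there is an $H$ such that $(H,M)$ has the simple eigenvalue $1$, its other eigenvalues equal $\rho$, and the lowest eigenvectors of $(H,M)$ and $(H,\wtd M)$ satisfy $\tan\Theta_M\ge\eta/\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
The operator $A=M^{-1}\wtd M$ is self-adjoint in the $M$-scalar product, and $\eta_M$ is the norm of $I-A$ there. It is least when the extreme eigenvalues of $A$ are $1-\eta$ and $1+\eta$. Scaling does not change eigenspaces, so we assume this, and we let $v_0,v_1$ be corresponding $M$-orthonormal eigenvectors.

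(a) Since $H_\kappa/\kappa\to H_e$, the two spaces converge to $\cX_\infty=M^{-1}\Ran H_e$ and $\wtd\cX_\infty=\wtd M^{-1}\Ran H_e$. If $y\in\wtd\cX_\infty$, then $Ay\in\cX_\infty$ and $\|y-Ay\|_M\le\eta\|y\|_M$. This proves the inequality. For $y=\sqrt{1+\eta}\,v_0+\sqrt{1-\eta}\,v_1$, the cosine of the $M$-angle between $y$ and $Ay$ is $\sqrt{1-\eta^2}$. Hence $H_e=\wtd Myy^*\wtd M$ gives equality.

(b) Put $v_\pm=(v_1\pm v_0)/\sqrt2$ and $H=\rho M-(\rho-1)Mv_+v_+^*M$. The plane of $v_\pm$ and its $M$-orthogonal complement reduce both pairs. On the plane, $H$ has the matrix $\diag(1,\rho)$ and $\wtd M$ has the matrix $\left[\begin{smallmatrix}1&\eta\\\eta&1\end{smallmatrix}\right]$. So $v_++tv_-$ is an eigenvector of $(H,\wtd M)$ with eigenvalue $1/(1+\eta t)\le1$, where
\[
t=\frac{2\eta}{\rho-1+\sqrt{(\rho-1)^2+4\rho\eta^2}}\ge\frac\eta\rho .
\]
By the minimax principle all other eigenvalues are at least $\rho/(1+\eta)>1$.
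\end{proof}

\subsection{Legendre polynomials}

Let $P_k$ be the Legendre polynomials, with $P_k(1)=1$. The standard formulae used below are in \cite[Chapter IV]{Sz}. The relations
\begin{equation}\label{eq:rec}
kP_k=kxP_{k-1}+(x^2-1)P_{k-1}',\qquad P_k'=kP_{k-1}+xP_{k-1}'
\end{equation}
give the first equality in
\begin{equation}\label{eq:sq}
k^2P_k^2+(1-x^2)(P_k')^2=k^2P_{k-1}^2+(1-x^2)(P_{k-1}')^2=\sum_{j<k}(2j+1)P_j^2,
\end{equation}
and the second follows by induction. For $|y|>1$ put $S_k(y)=\sqrt{y^2-1}\,P_k'(y)$. Then \eqref{eq:sq} implies
\begin{equation}\label{eq:S}
0<S_k(y)\le kP_k(y),\qquad y>1,\ k\ge1 .
\end{equation}
We will work with the vectors
\[
a(y)=\Big(\sqrt{k+\tfrac12}\,P_k(y)\Big)_{k=0}^p\quad(y\in\R),\qquad
b(y)=\Big(\sqrt{\tfrac{k+1/2}{k(k+1)}}\,S_k(y)\Big)_{k=1}^p\quad(|y|>1).
\]
Let $a(\infty)$ and $b(\infty)$ be the limits of $y^{-p}a(y)$ and $y^{-p}b(y)$ as $y\to+\infty$. Only their last entries are nonzero, and $|b(\infty)|^2=\frac p{p+1}|a(\infty)|^2$. A point $y$ is \emph{exterior} if $|y|>1$ or $y=\infty$. For $F\in\cP_{2p}$ let $\delta_y(F)=F(y)$, and let $\delta_\infty(F)$ be the coefficient of $x^{2p}$.

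Let $\hat f$ be the coefficient vector of $f\in\cP_p$ in the orthonormal basis $\sqrt{k+1/2}\,P_k$. Let $\check q$ be the coefficient vector of $q\in\cP_{p-1}$ in the basis $\sqrt{(k+1/2)/(k(k+1))}\,P_k'$, $1\le k\le p$, which is orthonormal for the weight $1-x^2$. For exterior $y$ and $q,r\in\cP_{p-1}$,
\begin{equation}\label{eq:eval}
\delta_y(f^2)=\big(\hat f\cdot a(y)\big)^2,\qquad
\delta_y\big((x^2-1)qr\big)=\big(\check q\cdot b(y)\big)\big(\check r\cdot b(y)\big).
\end{equation}

\section{The main result}

We reach the main theorem in three steps, each with its own theorem.
\begin{enumerate}
\item On an interval, the error of a normalized lumping is a positive measure on the extended real line. Its exterior part forces $K\ge2+1/p$.
\item Every exterior point yields a rule whose error has rank one. About $\log p$ of these rules are nearly optimal and have their errors in essentially independent directions.
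\item If these rules are mixed along parallel lines of a cube, the errors of different coordinates no longer multiply.
\end{enumerate}

\subsection{The first step---the interval}

\begin{lem}\label{lem:ker}
Put $\epsilon_y=(\sgn y)^p$ and $\epsilon_\infty=1$. For all exterior $y,z$ we have $\epsilon_y\epsilon_z\,a(y)\cdot a(z)>0$ and
\[
|b(y)\cdot b(z)|\le\frac p{p+1}\,\epsilon_y\epsilon_z\,a(y)\cdot a(z).
\]
The inequality is strict if $y=z\ne\infty$.
\end{lem}

\begin{proof}
For $y,z>1$, \eqref{eq:S} gives $0<b_k(y)b_k(z)\le\frac k{k+1}a_k(y)a_k(z)$. Summing over $k\ge1$ proves the claim, strictly because $a_0^2>0$. Two negative points are covered by parity.

For points of opposite sign we use the Christoffel--Darboux formulae for $P_k$ and $P_k'$. With $y,z>1$ they read
\begin{align*}
2(-1)^p\,a(y)\cdot a(-z)&=(p+1)\,\frac{P_{p+1}(y)P_p(z)+P_p(y)P_{p+1}(z)}{y+z},\\
2(-1)^{p-1}\,b(y)\cdot b(-z)&=\frac1{p+1}\,\frac{S_{p+1}(y)S_p(z)+S_p(y)S_{p+1}(z)}{y+z}.
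\end{align*}
Both numerators are positive, and by \eqref{eq:S} the second is at most $p(p+1)$ times the first. The inequality extends to $\infty$ by taking limits. Positivity persists there because $\epsilon_zP_p(z)>0$ for $|z|>1$.
\end{proof}

\begin{tm}\label{tm:1d}
Every lumping of degree $p$ on any partition of an interval satisfies $K(Q)\ge2+1/p$. On a single element, equality forces the nodes to be the Gauss--Lobatto nodes.
\end{tm}

\begin{proof}
Consider first the element $[-1,1]$, and normalize $Q$ as in \eqref{eq:K}. The functional
\[
L(F)=\sum_{i=0}^pw_iF(x_i)-\int_{-1}^1F\,dx,\qquad F\in\cP_{2p},
\]
satisfies $0\le L(f^2)\le(K-1)\|f\|^2$ on $\cP_p$. It therefore has a finite representation
\[
L=\sum_jm_j\delta_{y_j},\qquad m_j>0,\quad y_j\in\R\cup\{\infty\}\ \text{distinct}.
\]
We recall why this classical fact holds. The functionals $(1+y^2)^{-p}\delta_y$ and $\delta_\infty$ form a compact set, and all take the value $1$ at $(1+x^2)^p$. So they generate a closed convex cone. Its dual cone consists of the polynomials which are nonnegative on $\R$. These are sums of squares from $\cP_p$, and the bipolar theorem applies.

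Let $J$ be the set of indices for which $y_j$ is exterior. Let $G_a$ and $G_b$ be the Gram matrices of the families $(\sqrt{m_j}\,\epsilon_{y_j}a(y_j))_{j\in J}$ and $(\sqrt{m_j}\,b(y_j))_{j\in J}$. By \eqref{eq:eval},
\[
\|G_a\|_2=\max_{\|f\|=1}\sum_{j\in J}m_j\delta_{y_j}(f^2)\le K-1 .
\]
By Lemma \ref{lem:ker}, the entries of $G_a$ are positive, and those of $\frac p{p+1}G_a$ dominate those of $G_b$ in modulus. Hence $\|G_b\|_2\le\frac p{p+1}\|G_a\|_2$.

Let $q\in\cP_{p-1}$ vanish at the $p-1$ interior nodes, with $|\check q|=1$. Then $(x^2-1)q^2$ vanishes at all nodes, so $L$ takes the value $1$ on it. This polynomial is nonpositive on $[-1,1]$. Thus $J$ is not empty, and
\begin{equation}\label{eq:chain}
1=L\big((x^2-1)q^2\big)\le\sum_{j\in J}m_j\big(\check q\cdot b(y_j)\big)^2\le\|G_b\|_2\le\frac p{p+1}\|G_a\|_2\le\frac p{p+1}(K-1).
\end{equation}
This is the bound $K\ge2+1/p$. If some $y_j$ with $j\in J$ is finite, then the domination is strict in one entry, and the third inequality in \eqref{eq:chain} is strict by Perron's theorem \cite{HJ}. So in the case of equality $\infty$ is the only exterior point, and the second inequality forces $\check q$ to be parallel to $b(\infty)$. Then $q$ is a multiple of $P_p'$, whose zeros are the interior Lobatto nodes.

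For several elements we use induction on their number. Cut the mesh at an interior vertex $v$, and let $V'$ and $V''$ be the spaces of the two parts. Suppose that quadratic forms $A'$ on $V'$ and $A''$ on $V''$ have a sum which is nonnegative on $V$. Then $t=\inf\{A'(f):f(v)=1\}$ is finite, and both $A'-tf(v)^2$ and $A''+tf(v)^2$ are nonnegative. This is clear when $f(v)\ne0$ and follows by continuity otherwise.

Write $Q=Q'+Q''$, dividing the weight at $v$ in any way. Apply the preceding observation to $Q-\|\cdot\|^2$ and to $K\|\cdot\|^2-Q$. We obtain real numbers $t,s$ with
\begin{align*}
\|f\|^2&\le Q'(f)-tf(v)^2,& Q'(f)-sf(v)^2&\le K\|f\|^2,& f&\in V',\\
\|f\|^2&\le Q''(f)+tf(v)^2,& Q''(f)+sf(v)^2&\le K\|f\|^2,& f&\in V''.
\end{align*}
If $t\ge s$, then $Q'-tf(v)^2$ satisfies \eqref{eq:K} on $V'$. Otherwise $Q''+tf(v)^2$ satisfies it on $V''$. That form is positive definite, so it is a lumping on a mesh with fewer elements.
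\end{proof}

\subsection{The second step---rules with an error of rank one}

The proof above suggests choosing $L$ to be a single exterior point mass. For exterior $\xi$ define the number $\gamma_\xi$ and the polynomial $\psi_\xi\in\cP_p$ of unit norm by
\[
\gamma_\xi=\frac{|a(\xi)|^2}{|b(\xi)|^2},\qquad \hat\psi_\xi=\frac{a(\xi)}{|a(\xi)|}.
\]

\begin{tm}\label{tm:rank1}
For every exterior $\xi$, the form
\begin{equation}\label{eq:rank1}
Q_\xi(f)=\|f\|^2+\gamma_\xi\,(f,\psi_\xi)^2,\qquad f\in\cP_p,
\end{equation}
is a rule on $[-1,1]$. For $\xi=\infty$ it is the Gauss--Lobatto rule, and $\gamma_\infty=1+1/p$.
\end{tm}

\begin{proof}
Put $\Lambda(F)=\int_{-1}^1F\,dx+|b(\xi)|^{-2}\delta_\xi(F)$, so that $\Lambda(f^2)=Q_\xi(f)$. Define $q$ by $\check q=b(\xi)$. It has degree $p-1$, and for all $r\in\cP_{p-1}$ we get from \eqref{eq:eval} that
\[
\int_{-1}^1(1-x^2)qr\,dx=\check r\cdot b(\xi),\qquad \Lambda\big((1-x^2)qr\big)=0 .
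\]
For finite $\xi$ the integral vanishes whenever $r(\xi)=0$. Hence $q$ is an orthogonal polynomial for the weight $|\xi-x|(1-x^2)$. For $\xi=\infty$ it is a multiple of $P_p'$. In both cases $q$ has $p-1$ simple zeros in $(-1,1)$.

Take these zeros and $\pm1$ as the nodes $x_i$, with Lagrange polynomials $\ell_i$. Every $F\in\cP_{2p}$ differs from its interpolant by some $(1-x^2)qr$ with $r\in\cP_{p-1}$. Therefore $\Lambda(F)=\sum w_iF(x_i)$ with $w_i=\Lambda(\ell_i)$. Choosing $F=\ell_i^2$ shows that $w_i>0$.
\end{proof}

For $1<\xi<\infty$, let $c_k>0$ be the entries of $\hat\psi_\xi$. Directly from the definitions,
\begin{equation}\label{eq:gamma}
\frac1{\gamma_\xi}=\sum_{k=1}^p\frac k{k+1}\,\sigma_k^2c_k^2,\qquad\text{where}\quad \sigma_k=\frac{S_k(\xi)}{kP_k(\xi)}\in(0,1].
\end{equation}
If $\xi=\cosh u$ and $pu$ is large, then $\psi_\xi$ is concentrated on roughly the $1/u$ highest Legendre modes. Different scales of $u$ therefore give nearly orthogonal polynomials. The next lemma, proved in Appendix \ref{App}, makes this precise.

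\begin{lem}\label{lem:est}
Let $N=\lfloor\frac12\log_2p\rfloor$ and $\xi_m=\cosh2^{-m}$ for $1\le m\le N$. There is an absolute constant $C$ such that, for all sufficiently large $p$,
\begin{enumerate}
\item[(a)] $\gamma_{\xi_m}\le1+C(\log p)/\sqrt p\le2$;
\item[(b)] the nodes and weights of $Q_{\xi_m}$ satisfy $w_i\psi_{\xi_m}(x_i)^2\le C/\sqrt p$ for all $i$;
\item[(c)] $\sum_{m=1}^N(f,\psi_{\xi_m})^2\le C\|f\|^2$ for all $f\in\cP_p$.
\end{enumerate}
\end{lem}

\subsection{The third step---giving up the product structure}

For the induction on the dimension we construct a whole list of good rules whose average error is small.

\begin{tm}\label{tm:cube}
For each $d\ge1$ there is a constant $C_d$ with the following property. For all sufficiently large $p$, depending on $d$, there is a list of $N^d$ rules $Q^s=\|\cdot\|^2+R^s$ on $[-1,1]^d$ such that
\begin{equation}\label{eq:ind}
0\le R^s(f)\le\Big(1+\frac{C_d}{\sqrt N}\Big)\|f\|^2,\qquad
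\frac1{N^d}\sum_sR^s(f)\le\frac{C_d}N\|f\|^2 .
\end{equation}
\end{tm}

\begin{proof}
For $d=1$ take the rules $Q_{\xi_m}$ and use Lemma \ref{lem:est}(a) and (c). Assume the statement for $d$. Put $n=N^d$ and $r=1+C_d/\sqrt N$, and index the list by $s\in\mathbb Z_n$.

Fix $m$. Let $x_i,w_i$ be the nodes and weights of $Q_{\xi_m}$, and write $\psi=\psi_{\xi_m}$ and $\gamma=\gamma_{\xi_m}$. Give the index $i$ the mass $\nu_i=w_i\psi(x_i)^2$. By \eqref{eq:rank1} the total mass is $1+\gamma\le3$. By Lemma \ref{lem:est}(b), each mass is at most $1/(2n)$ when $p$ is large, since $n\le(\log_2p)^d$.

Treat the pair $\{0,p\}$ as one item and every other index as an item by itself. Put the items one at a time into the currently lightest of $n$ bins. This gives a map $\pi:\{0,\dots,p\}\to\mathbb Z_n$ with
\begin{equation}\label{eq:bins}
\pi(0)=\pi(p),\qquad\sum_{\pi(i)=s}\nu_i\le\frac4n\quad\text{for every }s.
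\end{equation}
For $t\in\mathbb Z_n$ define, as in \eqref{eq:stack}, the rule
\[
Q^{m,t}(f)=\sum_{i=0}^pw_i\,Q^{\pi(i)+t}\big(f(x_i,\cdot)\big)
\]
on $[-1,1]^{d+1}$. As $m$ and $t$ vary we obtain $N^{d+1}$ rules.

Decompose $f(x,y)=f_0(x,y)+\psi(x)h_m(y)$, where $h_m(y)=(f(\cdot,y),\psi)$. Then $\|f\|^2=\|f_0\|^2+\|h_m\|^2$. Integrating \eqref{eq:rank1} over $y$ gives
\begin{equation}\label{eq:slices}
\sum_iw_i\|f(x_i,\cdot)\|^2=\|f\|^2+\gamma\|h_m\|^2 .
\end{equation}
The error of the new rule is therefore
\[
R^{m,t}(f)=\gamma\|h_m\|^2+B(f),\qquad B(f)=\sum_iw_iR^{\pi(i)+t}\big(f(x_i,\cdot)\big)\ge0 .
\]
Applying \eqref{eq:slices} to $f_0$, we find $B(f_0)\le r\|f_0\|^2$. On the other component, \eqref{eq:bins} and the second inequality of \eqref{eq:ind} give
\[
B(\psi\otimes h_m)=\sum_i\nu_iR^{\pi(i)+t}(h_m)\le\frac4n\sum_sR^s(h_m)\le\varepsilon^2\|h_m\|^2,\qquad\varepsilon^2=\frac{4C_d}N .
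\]
Since $\sqrt B$ is a seminorm,
\[
R^{m,t}(f)\le\gamma\|h_m\|^2+\big(\sqrt r\,\|f_0\|+\varepsilon\|h_m\|\big)^2
\le\big(\max\{\gamma,r\}+\varepsilon\sqrt r+\varepsilon^2\big)\|f\|^2 .
\]
With Lemma \ref{lem:est}(a), this is the first part of \eqref{eq:ind} in dimension $d+1$.

By \eqref{eq:ind} and \eqref{eq:slices}, the average of $B(f)$ over $t$ is at most $3C_dN^{-1}\|f\|^2$ for each $m$. By Lemma \ref{lem:est}(c), integrated over $y$, the average of $\gamma_{\xi_m}\|h_m\|^2$ over $m$ is at most $2CN^{-1}\|f\|^2$. This proves the second part.
\end{proof}

\subsection{The main result}

\begin{tm}\label{tm:main}
Let $V$ be the space of continuous elements of degree $p\ge1$ on a Cartesian mesh in $\R^d$, as defined in Section \ref{sec:lump}.
\begin{enumerate}
\item[(a)] The minimum of $K(Q)$ over the lumpings with product nodes is $(2+1/p)^d$. It is attained by Gauss--Lobatto lumping.
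\item[(b)] The infimum over all lumpings satisfies
\[
2+\frac1p\le\inf_QK(Q)\le2+\frac{C_d}{\sqrt{\log(p+1)}},
\]
where $C_d$ depends only on $d$.
\end{enumerate}
\end{tm}

\begin{proof}
(a) Put $K_0=2+1/p$. The $d$-fold tensor product of $Q_\infty$ satisfies \eqref{eq:K} with $K=K_0^d$, and so does its assembled form.

Conversely, for product nodes we have $M=M_1\otimes\dots\otimes M_d$, with one-dimensional Lagrange mass matrices $M_j$. By Theorem \ref{tm:1d}, no diagonal $D$ makes both $D-M_j$ and $K_0M_j-D$ positive definite. Separate this affine family of pairs from the open cone of positive definite pairs. We get positive semidefinite $A_j,B_j$, not both zero, such that
\[
\tr A_j(D-M_j)+\tr B_j(K_0M_j-D)\le0\qquad\text{for all real diagonal }D.
\]
Hence $A_j$ and $B_j$ have the same diagonal, both are nonzero, and $\tr A_jM_j\ge K_0\tr B_jM_j>0$. The Kronecker products $A=\bigotimes A_j$ and $B=\bigotimes B_j$ have the same diagonal as well. If $\wtd M$ is diagonal and $M\le\wtd M\le KM$, then
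\[
K_0^d\tr BM\le\tr AM\le\tr A\wtd M=\tr B\wtd M\le K\tr BM .
\]

(b) For large $p$, the upper bound follows by assembling any rule of Theorem \ref{tm:cube}. The finitely many remaining degrees are covered by (a) after enlarging $C_d$.

For the lower bound we may assume $d\ge2$. Let $Q$ satisfy \eqref{eq:K}, and let $\Gamma$ be the mesh line in the first direction through a vertex $y$ of the remaining coordinates. The terms of $Q$ with nodes on $\Gamma$ form a lumping $Q_\Gamma$ of $V_1$. Fix $g\in V_1$, and minimize each member of \eqref{eq:K} over the $f\in V$ with $f|_\Gamma=g$. The minimum of $Q(f)$ is $Q_\Gamma(g)$, because the other nodal values are free. The minimum of $\|f\|^2$ is $c\|g\|^2$, where
\[
c=\min\{\|h\|^2:h\in V_2\otimes\dots\otimes V_d,\ h(y)=1\}>0 .
\]
Thus $K(Q)\ge K(Q_\Gamma)\ge2+1/p$.
\end{proof}

By Lemma \ref{lem:rot}, the theorem translates into a statement about eigenspaces.

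\begin{ko}\label{kor}
In the setting of Theorem \ref{tm:main}, the bounds \eqref{eq:intro} hold. In the notation of Lemma \ref{lem:rot}(a),
\[
\inf_Q\ \max_{H_e}\ \lim_{\kappa\to\infty}\|\sin\Theta_M(\cX_\kappa,\wtd\cX_\kappa)\|_2=\inf_Q\eta_M .
\]
This value equals $(p+1)/(3p+1)$ for $d=1$, and tends to $1/3$ as $p\to\infty$ for every fixed $d$. If only product nodes are allowed, it equals
\[
\frac{(2p+1)^d-p^d}{(2p+1)^d+p^d},
\]
which exceeds $3/5$ for $d\ge2$.
\end{ko}

\subsubsection{Replacing boxes by simplices}

The proof of Theorem \ref{tm:main}(b) used the fact that, on a box, all polynomials of unit norm on an edge are equally cheap to extend. On a simplex the top degree is far more expensive than the middle ones, and a sum over nodes cannot reproduce this. The extension cost is computed in collapsed coordinates, as in the trace inequalities of Warburton and Hesthaven \cite{WH}.

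\begin{tm}\label{tm:simplex}
Let $d\ge2$ and $p\ge2$. Every lumping of degree $p$ on any conforming simplicial mesh in $\R^d$ satisfies
\[
K(Q)\ge\frac1{112\,(d-1)!}\Big(\frac{3p}8\Big)^{d-1}.
\]
In particular, the worst limiting angle in Lemma \ref{lem:rot}(a) tends to $\pi/2$ as $p\to\infty$.
\end{tm}

\begin{proof}
Assume \eqref{eq:K}. Fix an edge $E$, let $\phi_0,\phi_1$ be the piecewise linear hat functions of its endpoints, and let $\omega$ be the union of the elements containing $E$. Put $s=\phi_0+\phi_1$ and $x=(\phi_1-\phi_0)/s$. The variable $x$ identifies $E$ with $[-1,1]$. Let $Q_E$ be the part of $Q$ with nodes on $E$.

On an element of $\omega$, let $\phi_2,\dots,\phi_d$ be the other barycentric coordinates. With respect to normalized volume, $x$ is uniform on $[-1,1]$ and independent of $(\phi_2,\dots,\phi_d)$. The variable $s=1-\phi_2-\dots-\phi_d$ has density $d(d-1)s(1-s)^{d-2}$. The endpoint value of the Jacobi kernel polynomial \cite[Section 4.5]{Sz} gives
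\[
\lambda_k:=\min_{\substack{\deg r\le p-k\\ r(1)=1}}d(d-1)\int_0^1r(s)^2s^{2k+1}(1-s)^{d-2}ds
=\frac{d!\,(d-1)!}{\prod_{j=1}^{d-1}(p-k+j)(p+k+1+j)} .
\]

Let $g\in\cP_k$, $k\le p$, vanish at $\pm1$, and let $r$ be the minimizer. Then $f=s^kg(x)r(s)$ is a polynomial of degree at most $p$ in $\phi_0,\phi_1$, and it is divisible by $\phi_0\phi_1$. So $f\in V$ is supported in $\omega$ and equals $g$ on $E$. Hence
\begin{equation}\label{eq:up}
Q_E(g)\le Q(f)\le K\|f\|^2=\tfrac12K|\omega|\lambda_k\|g\|^2 .
\end{equation}

Next let $g_*=(1-x^2)P_{p-2}$. Its coefficient of $P_p$ is $-\tau$, where $\tau=\frac{p(p-1)}{(2p-1)(2p-3)}>\frac14$. Let $f_*\in V$ equal $g_*$ at the nodes on $E$ and zero at all others. On an element of $\omega$, write $f_*$ as a homogeneous polynomial of degree $p$ in $\phi_0,\dots,\phi_d$. It equals $s^pg_*(x)$ plus terms of degree less than $p$ in $(\phi_0,\phi_1)$. For fixed $\phi_2,\dots,\phi_d$, its coefficient of $P_p(x)$ is thus $-\tau s^p$. The mean of $s^{2p}$ is $\lambda_p$, so Bessel's inequality gives
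\begin{equation}\label{eq:low}
Q_E(g_*)=Q(f_*)\ge\|f_*\|^2\ge\frac{|\omega|\lambda_p}{16(2p+1)} .
\end{equation}

To compare the two bounds, put $F_m=m^{-2}\sum_{j<m}(2j+1)P_j^2$. On $[-1,1]$, identity \eqref{eq:sq} shows that $F_m\ge P_m^2$ and $F_m\ge P_{m-1}^2$. As $F_{m+1}$ is a convex combination of $F_m$ and $P_m^2$, we have $F_{m+1}\le F_m$. Take $m=\lfloor p/2\rfloor\le p-1$. Then $P_{p-2}^2\le F_m$ at all nodes of $E$, and \eqref{eq:up} with $k=m+1$ yields
\[
Q_E(g_*)\le\frac1{m^2}\sum_{j<m}(2j+1)\,Q_E\big((1-x^2)P_j\big)\le\frac{K|\omega|\lambda_{m+1}}m .
\]
Together with \eqref{eq:low},
\[
K\ge\frac m{16(2p+1)}\prod_{j=1}^{d-1}\frac{p-m-1+j}{j}\cdot\frac{p+m+2+j}{2p+1+j}.
\]
Finally, $m/(2p+1)\ge1/7$, each $p-m-1+j$ is at least $p/2$, and the last fraction is at least $3/4$.
\end{proof}

\section{Examples}

\subsection{Penalty families}

\begin{ex}
The extremal penalty of Lemma \ref{lem:rot}(a) can be an ordinary one. For one linear element on $[-1,1]$ and the trapezoidal rule,
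\[
M=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\wtd M=I,\qquad K=3 .
\]
Impose a Dirichlet condition at $x=1$ through the penalty $H_e=\diag(0,1)$. The top eigenvectors converge to multiples of $(-1,2)^*$ and $(0,1)^*$. Their $M$-angle is $\pi/6$, whose sine is the value $1/2$ in Corollary \ref{kor}.
\end{ex}

\begin{ex}
In \cite{GTV} an estimate is judged by the limit of its effectivity quotient, the left-hand side divided by the right-hand side. Take a lumping on a Cartesian mesh with $\eta_M<1/2$, and a family as in Lemma \ref{lem:rot}(a). The selected eigenvalues tend to infinity while the others stay bounded, so $\RelGap\to1$. The limiting effectivity quotient of \eqref{eq:GTV} is then at most $\sqrt{1-2\eta_M}$, with equality for optimal scaling and the extremal $H_e$. By \eqref{eq:intro}, its supremum over all degrees, lumpings and penalties is exactly $1/\sqrt3$ in every dimension.
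\end{ex}

\subsection{Moving two lines of nodes}

Theorem \ref{tm:cube} requires large degrees. The same mechanism already defeats product nodes for quartic elements.

\begin{prop}
For every $p\ge4$ and $d\ge2$, every Cartesian mesh has a lumping with $K(Q)<(2+1/p)^d$.
\end{prop}

\begin{proof}
It suffices to find a rule for $d=2$ and to use $Q_\infty$ in the other directions. In \eqref{eq:stack} let the outer rule be $Q_\infty$, and write $\gamma=\gamma_\infty$ and $\psi=\psi_\infty$. For a large $\xi$, take $Q^1=Q_\xi$, $Q^{p-1}=Q_{-\xi}$, and $Q^i=Q_\infty$ otherwise. Then $Q^i$ is the form of an operator $I+\gamma_i\Pi_i$ on $\cP_p$, where $\Pi_i$ is an orthogonal projection of rank one. The numbers $\nu_i=w_i\psi(x_i)^2$ have sum $1+\gamma$, and $\nu_1=\nu_{p-1}>0$.

The polynomials $g_i=\sqrt{w_i}\,f(x_i,\cdot)$ range freely over $\cP_p$. For $h(y)=(f(\cdot,y),\psi)$, polarization of \eqref{eq:rank1} gives $(1+\gamma)h=\sum\sqrt{w_i}\,\psi(x_i)g_i$. Put $K=(1+\gamma)^2$ and $T_i=(K-1)I-\gamma_i\Pi_i$, which is positive definite for large $\xi$. By \eqref{eq:slices},
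\[
K\|f\|^2-Q(f)=\sum_i(T_ig_i,g_i)-\gamma\Big\|\sum_i\sqrt{w_i}\,\psi(x_i)g_i\Big\|^2 .
\]
By a Schur complement argument, this form is positive definite if and only if $\gamma\|\sum\nu_iT_i^{-1}\|_2<1$. We have $T_i^{-1}=(I+\theta_i\Pi_i)/(K-1)$ with $\theta_i=\gamma_i/(K-1-\gamma_i)$, and $K-1=\gamma(2+\gamma)$. So the condition is
\[
\|W\|_2<1,\qquad W=\sum_i\nu_i\theta_i\Pi_i .
\]
For $\xi=\infty$ all $\theta_i$ equal $1/(1+\gamma)$, and $W$ is the projection $\Pi$ onto $\psi$.

In the notation of \eqref{eq:gamma}, put $t=c_{p-1}$, which is of exact order $1/\xi$. Then $c_k=O(t^2)$ for $k\le p-2$, and $c_p^2=1-t^2+O(t^4)$. From \eqref{eq:sq} we get $\sigma_p^2=1-(2p+1)p^{-2}t^2+O(t^4)$ and $\sigma_{p-1}^2=1+O(t^2)$. Substitution in \eqref{eq:gamma} gives
\[
\frac{\gamma_{\pm\xi}}\gamma=1+\frac{2p+2}{p^2}\,t^2+O(t^4),\qquad
(1+\gamma)\theta_1=1+\frac{3p+1}{2p+1}\cdot\frac{2p+2}{p^2}\,t^2+O(t^4),
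\]
and $\theta_{p-1}=\theta_1$. The coefficients of $\psi_{-\xi}$ are $(-1)^kc_k$, so the terms of order $t$ cancel in $\Pi_1+\Pi_{p-1}$. Hence $W=\Pi+O(t^2)$, and perturbation of the simple eigenvalue $1$ gives
\[
\|W\|_2=(W\psi,\psi)+O(t^4)=1+\frac{2\nu_1}{1+\gamma}\Big(\frac{(3p+1)(2p+2)}{p^2(2p+1)}-1\Big)t^2+O(t^4).
\]
The bracket is negative when $2p^3-5p^2-8p-2>0$, which holds for $p\ge4$. Since also $Q(f)\ge\|f\|^2$, we conclude that $K(Q)<K$ for all large finite $\xi$.
\end{proof}

\appendix
\section{Estimates for the rules with an error of rank one}\label{App}

We prove Lemma \ref{lem:est}. Let $\xi=\cosh u$ with $p^{-1/2}\le u\le1$, which covers all the points $\xi_m$. Let $c_k$ and $\sigma_k$ be as in \eqref{eq:gamma}. Throughout, $p$ is larger than an absolute constant, and $C$ denotes absolute constants.

We start from the classical expansion \cite[Section 4.9]{Sz}
\[
P_k(\cosh u)=\sum_{j=0}^k\beta_j\beta_{k-j}e^{(k-2j)u},\qquad\beta_j=4^{-j}\binom{2j}j ,
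\]
in which $\beta_k\ge1/(2\sqrt k)$ for $k\ge1$. It shows that $u\mapsto\log P_k(\cosh u)$ is convex. This function vanishes at $0$ and has derivative $k\sigma_k$. Therefore $ku\sigma_k\ge\log P_k(\xi)\ge ku-\frac12\log(4k)$, and
\begin{equation}\label{eq:sigma}
\sigma_k\ge1-\frac{\log(4p)}{\sqrt p},\qquad p/2\le k\le p .
\end{equation}

The identity $(x^2-1)P_k'=k(xP_k-P_{k-1})$ gives
\[
P_{k-1}(\xi)/P_k(\xi)=e^{-u}+(1-\sigma_k)\sinh u .
\]
This ratio is always at least $e^{-u}$, and it is at most $1$ by \eqref{eq:rec}. For $k\ge p/2$ it is at most $e^{-u/2}$, because then $1-\sigma_k\le1/7$ and $\frac17\sinh u\le u/(2e)\le e^{-u/2}-e^{-u}$. At least half of the indices $p-j+1,\dots,p$ are at least $p/2$. Hence $c_{p-j}\le c_pe^{-ju/4}$ for $0\le j\le p$.

For $0\le j\le1/u\le p/2$, the lower bound on the ratio gives $c_{p-j}^2\ge\frac12e^{-2}c_p^2$. Since $\sum c_k^2=1$, it follows that $c_p^2\le2e^2u<16u$. We have shown that
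\begin{equation}\label{eq:decay}
c_{p-j}\le4\sqrt u\,e^{-ju/4},\qquad\sum_{k<p/2}c_k\le4p\,e^{-\sqrt p/8}\le\frac1p .
\end{equation}

(a) By \eqref{eq:gamma}, \eqref{eq:sigma} and \eqref{eq:decay},
\[
\frac1{\gamma_\xi}\ge\Big(1-\frac2p\Big)\Big(1-\frac{\log(4p)}{\sqrt p}\Big)^2\Big(1-\frac1{p^2}\Big).
\]

(b) Apply $w_if(x_i)^2\le Q_\xi(f)\le3\|f\|^2$ to the polynomial with $\hat f=a(x_i)$. This gives $w_i|a(x_i)|^2\le3$. For $x\in[-1,1]$ and $0\le k\le p$, identity \eqref{eq:sq} gives $(k+1)^2P_k(x)^2\le2|a(x)|^2$, and so $a_k(x)^2\le\frac2{k+1}|a(x)|^2$. With \eqref{eq:decay} we obtain
\[
\sqrt{w_i}\,|\psi_\xi(x_i)|\le\sum_{k=0}^pc_k\sqrt{\frac6{k+1}}\le\frac Cp+C\sqrt{\frac up}\,\sum_{j\ge0}e^{-ju/4}\le\frac C{\sqrt{pu}}\le Cp^{-1/4}.
\]

(c) Write $u_m=2^{-m}$. By \eqref{eq:decay},
\[
0\le(\psi_{\xi_m},\psi_{\xi_l})\le16\sqrt{u_mu_l}\sum_{j\ge0}e^{-j(u_m+u_l)/4}\le C\,\frac{\sqrt{u_mu_l}}{u_m+u_l}\le C\,2^{-|m-l|/2}.
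\]
The Gram matrix of the $\psi_{\xi_m}$ thus has bounded row sums, and hence bounded spectral norm. That norm is the best constant in (c). \qed

\end{document}
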